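# On the gain of greedy index selection in the Kaczmarz methods for solving matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the consistent matrix equation $AXB=C$, the standard rate of the randomized Kaczmarz method is the product of a rate for $A$ and a rate for $B$. Greedy index selection improves each of these two rates by some factor, which we call its gain. In this work, we ask how the two gains $\gamma_A$ and $\gamma_B$ combine into the gain $\gamma_{AB}$ for the matrix equation. In general, $\gamma_{AB}$ lies between their maximum and their product. Our main result is that the gains add for tall Gaussian matrices: $\gamma_{AB}\sim\gamma_A+\gamma_B-\gamma_A\gamma_B/n$, where $n$ is the order of $X$. As a consequence, for subexponential dimensions, we obtain the exact asymptotic iteration count of the fully greedy method and show that no momentum can lower it. Finally, we prove that the gains multiply exactly for the B-spline matrices of tensor product surface fitting.

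## 1. Introduction

Consider the consistent linear matrix equation
$$AXB=C,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times p}$ have rank $n$. We assume that the rows $a_i^T$ of $A$ and the columns $b_j$ of $B$ are nonzero, and we denote the solution by $X^*$.

A Kaczmarz step for (1.1) selects a pair $(i,j)$ and projects the current iterate onto the hyperplane $a_i^TXb_j=C_{i,j}$. With the sampling of Strohmer and Vershynin [17], the mean squared error contracts at least by the factor $1-\rho_A\rho_B$, where
$$\rho_A=\sigma_n^2(A)/\|A\|_F^2,\qquad \rho_B=\sigma_n^2(B)/\|B\|_F^2 .$$
Wu, Liu, and Zuo [22] carried the relaxed greedy rule of Bai and Wu [3] over to (1.1) and obtained the matrix equation relaxed greedy randomized Kaczmarz (ME-RGRK) method. Wu, Zhou, and Tian [23] added Polyak's and Nesterov's momentums, which gave the PmRGRK and NmRGRK methods. For recent variants that use a whole row of the residual at each step, see [21].

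The analysis in [23] credits greedy selection with a factor that depends on the zero entries of the residual. For tall Gaussian matrices this factor tends to one. The experiments there suggest a larger effect, since the iteration counts fall as $m$ grows.

For a linear system, the worst-case effect of greedy selection is measured by a Hoffman-type constant, as in Nutini et al. [15]. For Gaussian rows this constant is the squared inradius of a random polytope, whose order is classical [10, 12]; see also Haddock and Needell [11]. These results do not determine the constant of (1.1). Its $mp$ equations are built from only $m+p$ independent vectors, and operator norms of this kind need not be multiplicative under tensor products [2].

It is natural to ask how the gain of greedy selection for (1.1) is related to the separate gains for $A$ and $B$. In this work, we answer this question for two classes of test problems in [23].

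- For tall Gaussian matrices the gains **add**, up to a saturation term (Theorem 3.1). The order of the gain follows from the one-factor theory, but that argument loses a factor of up to two. We obtain the sharp constant, with no upper restriction on the growth of $m$ and $p$.
- For subexponential $m$ and $p$, this constant matches a covering bound that holds for every Kaczmarz-type method. Hence the fully greedy method reaches a fixed tolerance $\varepsilon$ in $(1+o(1))\,n^2\ln(1/\varepsilon)/\ln(mp/n^2)$ steps, and momentum cannot do better (Theorem 4.1).
- For B-spline collocation matrices the gains **multiply** (Theorem 4.2).

To our knowledge, these results are new. The main tool is a coupling that makes the worst error matrix nearly independent of $A$ and $B$.

Section 2 recalls the methods and defines the gain. Section 3 treats Gaussian matrices. Section 4 discusses iteration counts and surface fitting, and Section 5 concludes.

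*Notation.* We write $\hat x=x/\|x\|$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle_F$ denote the Euclidean or spectral norm, the Frobenius norm, and the Frobenius inner product. A standard Gaussian matrix has independent $N(0,1)$ entries. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and "w.h.p." means with probability tending to one. Throughout,
$$L=\ln\frac{mp}{n^2},\qquad \psi(y)=1-e^{-2y/n}.$$

## 2. The gain of greedy selection

### 2.1. The ME-RGRK method and its momentum variants

The loss of the pair $(i,j)$ at $X$ is
$$W_{i,j}(X)=\frac{(C_{i,j}-a_i^TXb_j)^2}{\|a_i\|^2\|b_j\|^2}=\big(\hat a_i^T(X-X^*)\hat b_j\big)^2 .$$

**Algorithm 1** [22, 23]. Given $\theta\in[0,1]$, $\alpha$, $\beta$, and $X^{(-1)}=X^{(0)}=Y^{(0)}$, do the following for $k=0,1,\dots$.

1. Select, with any probabilities, a pair $(i,j)$ such that
$$W_{i,j}(X^{(k)})\ge\theta\max_{i',j'}W_{i',j'}(X^{(k)})+(1-\theta)\frac{\|C-AX^{(k)}B\|_F^2}{\|A\|_F^2\|B\|_F^2}.$$
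2. Set $S^{(k)}=(C_{i,j}-a_i^TX^{(k)}b_j)\,a_ib_j^T/(\|a_i\|^2\|b_j\|^2)$.
3. Update by one of the following rules.
   - ME-RGRK: $X^{(k+1)}=X^{(k)}+S^{(k)}$.
   - PmRGRK: $X^{(k+1)}=X^{(k)}+\alpha S^{(k)}+\beta(X^{(k)}-X^{(k-1)})$.
   - NmRGRK: $Y^{(k+1)}=X^{(k)}+\alpha S^{(k)}$ and $X^{(k+1)}=Y^{(k+1)}+\beta(Y^{(k+1)}-Y^{(k)})$.

### 2.2. The greedy constants

Define
$$\mu_A=\min_{\|x\|=1}\max_i(\hat a_i^Tx)^2,\qquad \mu_B=\min_{\|y\|=1}\max_j(\hat b_j^Ty)^2,\qquad \mu_{AB}=\min_{\|E\|_F=1}\max_{i,j}(\hat a_i^TE\hat b_j)^2 .$$
The **gains** are
$$\gamma_A=\frac{\mu_A}{\rho_A},\qquad \gamma_B=\frac{\mu_B}{\rho_B},\qquad \gamma_{AB}=\frac{\mu_{AB}}{\rho_A\rho_B}.$$
The first proposition, whose upper bound is standard [15, 18], shows that $\mu_{AB}$ governs the worst case.

**Proposition 2.1.** *The errors $E^{(k)}=X^{(k)}-X^*$ of the ME-RGRK method satisfy*
$$\|E^{(k+1)}\|_F^2\le\big(1-(\theta\gamma_{AB}+1-\theta)\rho_A\rho_B\big)\|E^{(k)}\|_F^2 .$$
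*Moreover, for some nonzero $E^{(0)}$ we have $\|E^{(k)}\|_F\ge(1-\sqrt{k\mu_{AB}})\|E^{(0)}\|_F$ for all $k$.*

*Proof.* Each step lowers the squared error by $\|S^{(k)}\|_F^2=W_{i,j}(X^{(k)})$, so the selection rule gives the first claim. For the second, let $E^{(0)}$ be a minimizer in the definition of $\mu_{AB}$. Then $|\langle E^{(0)},S^{(l)}\rangle_F|\le\sqrt{\mu_{AB}}\,\|S^{(l)}\|_F$ and $\sum_l\|S^{(l)}\|_F^2\le1$. The Cauchy–Schwarz inequality gives $\langle E^{(0)},E^{(k)}\rangle_F\ge1-\sqrt{k\mu_{AB}}$. ∎

**Proposition 2.2.** *We have $\max\{\gamma_A,\gamma_B\}\le\gamma_{AB}\le\gamma_A\gamma_B$.*

*Proof.* Taking $E=xy^T$ gives $\mu_{AB}\le\mu_A\mu_B$. For every $E$,
$$\max_{i,j}(\hat a_i^TE\hat b_j)^2\ge\mu_A\max_j\|E\hat b_j\|^2\ge\mu_A\frac{\|EB\|_F^2}{\|B\|_F^2}\ge\mu_A\rho_B\|E\|_F^2 .$$
Thus $\gamma_{AB}\ge\gamma_A$, and by symmetry $\gamma_{AB}\ge\gamma_B$. ∎

## 3. Analysis for Gaussian coefficient matrices

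In this section, $A$ and $B$ are independent standard Gaussian matrices, $n\ge3$, and limits are taken as
$$n\to\infty,\qquad m/n\to\infty,\qquad p/n\to\infty .\tag{3.1}$$
We split into cases by passing to subsequences. We use the following known facts.

**(F1)** [7] A standard Gaussian $a\times b$ matrix $N$ satisfies $\mathbb E\|N\|\le\sqrt a+\sqrt b$ and $\mathbb P(\|N\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$. If $a\ge b$, then also $\mathbb P(\sigma_b(N)<\sqrt a-\sqrt b-x)\le e^{-x^2/2}$. In particular, $n\rho_A$, $n\rho_B$, and the condition numbers of $A$ and $B$ are all $1+o_P(1)$.

**(F2)** [19] The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**(F3)** [4] If $m\ge\max\{n+1,8/\tau\}$, then $m$ independent uniform points on the sphere $\mathbb S^{n-1}$ miss some cap of measure at least $\tau$ with probability at most $2(2em/(n+1))^{n+1}2^{-\tau m/2}$.

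**(F4)** [20] A law with relative entropy $K$ with respect to a standard Gaussian law can be coupled to it with mean squared distance at most $2K$.

**(F5)** [6] Let $Q(r)=\mathbb P(|u_1|\ge r)$ for $u$ uniform on $\mathbb S^{n-1}$. For $\sqrt{2/n}\le r<1$, $Q(r)$ is within absolute constant factors of $(1-r^2)^{(n-1)/2}/(r\sqrt n)$.

For $x\ge1$, define $r(x)$ by $Q(r(x))=1/x$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi((1+o(1))y)=(1+o(1))\psi(y)$. As $n,x\to\infty$, we have
$$\sqrt n\,r(x)\to\infty,\qquad r(x)^2=(1+o(1))\,\psi(\ln x).\tag{3.2}$$
The first claim holds because $\sqrt n\,u_1$ tends to $N(0,1)$. For the second, put $y=-\frac{n-1}2\ln(1-r(x)^2)\ge\frac{n-1}2r(x)^2$. Then (F5) gives $\ln x=y+O(\ln y)$, while $r(x)^2=\psi(yn/(n-1))$.

The first lemma collects what follows from classical arguments, in particular Gluskin's [10]. We include the proof because we need the constants.

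**Lemma 3.1.** *We have $\mu_A=(1+o_P(1))\psi(\ln(m/n))$, and likewise for $\mu_B$. Moreover, $n\mu_{AB}\le(1+o_P(1))\psi(L)$.*

*Proof.* Put $\omega=\ln(m/n)$ and $\tau=\omega^2e^{-\omega}$. By (F3), w.h.p. every cap of measure $\tau$ contains some $\hat a_i$. Hence $\mu_A\ge r(1/(2\tau))^2=(1+o(1))\psi(\omega)$.

For the upper bounds, consider any unit vectors $w_1,\dots,w_K\in\mathbb R^d$ with $\lambda=\ln(K/d)$ large, and let $g$ be standard Gaussian. By (F2),
$$\mathbb P\Big(\max_k(w_k^Tg)^2\le2\lambda\Big)\ge\Big(1-\frac{e^{-\lambda}}{\sqrt{\pi\lambda}}\Big)^K\ge e^{-d/\sqrt\lambda}.$$
The chi-square lower tail gives $\mathbb P(\|g\|^2\le(1-3\lambda^{-1/4})d)\le e^{-9d/(4\sqrt\lambda)}$, which is smaller. Therefore some unit vector $x$ has $\max_k(w_k^Tx)^2\le(2+o(1))\lambda/d$.

If $L\le\sqrt n$, we apply this to the $mp$ matrices $\hat a_i\hat b_j^T$, with $d=n^2$, and use $\psi(L)\sim2L/n$. If $L>\sqrt n$, we take $E=I/\sqrt n$. A union bound gives $\max_{i,j}|\hat a_i^T\hat b_j|\le r(mpL)$ with probability at least $1-1/L$, and $\ln(mpL)\le L+5\ln L$. This proves the bound on $\mu_{AB}$. The same two cases, with $\omega$ for $L$ and a fixed unit vector for $E$, give the upper bound on $\mu_A$. ∎

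It remains to bound $\mu_{AB}$ from below. We first treat a fixed error matrix. The next lemma is a spherical version of Nazarov's argument with normal rays [14].

**Lemma 3.2.** *Let $w_1,w_2,\dots$ be finitely many vectors of norm at least one, and let $v$ be uniform on $\mathbb S^{n-1}$. Put $Y(v)=\max_l|w_l^Tv|$ and $T(r)=\mathbb P(Y(v)\ge r)$. Then $T/Q$ is nondecreasing on $(0,1)$.*

*Proof.* We may assume that the vectors are distinct and that the family is closed under negation. Let $q=-Q'$. This density is proportional to $(1-r^2)^{(n-3)/2}$, so it is log-concave and $Q/q$ is nonincreasing.

Fix $r\in(0,1)$ and consider the caps $C_l=\{v:w_l^Tv\ge r\}$. Let $F_l$ be the part of $\partial C_l$ that lies in no other cap, and let $\pi_l$ be its relative measure in $\partial C_l$. The density of $Y$ at $r$ is
$$f(r)=\frac12\sum_l\frac{\pi_l}{\|w_l\|}\,q\Big(\frac r{\|w_l\|}\Big).$$

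Join each $y\in F_l$ to the center of $C_l$ by a geodesic, omitting the center. These geodesics fill a sector of $C_l$ of measure $\frac12\pi_lQ(r/\|w_l\|)$. The set $\{Y\le r\}$ contains $y$ and avoids the interior of $C_l$. Hence $y$ is the unique nearest point of this set to every point of its geodesic. Since the $F_l$ are disjoint, so are the sectors. Using $\|w_l\|\ge1$, we obtain
$$T(r)\ge\frac12\sum_l\pi_l\,Q\Big(\frac r{\|w_l\|}\Big)\ge f(r)\frac{Q(r)}{q(r)} .$$
As $T$ is absolutely continuous with $T'=-f$, this says that $(T/Q)'\ge0$ almost everywhere. ∎

The following lemma reverses the union bound over the $st$ dependent entries of a block, uniformly in the singular values of the error.

**Lemma 3.3.** *Let $D$ be diagonal with $\|D\|_F=1$, and let $u_1,\dots,u_s,v_1,\dots,v_t$ be independent and uniform on $\mathbb S^{n-1}$. If $r(s)\ge n^{-1/2}$, then with $c_0=1/60$,*
$$\mathbb P\Big(\max_{i,j}|u_i^TDv_j|\ge\frac{r(st)}{\sqrt n}\Big)\ge\frac{c_0^2}8 .$$

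*Proof.* Let $\xi=\sum_l\lambda_l(g_l^2-1)$, where the $g_l$ are independent standard normal variables and the $\lambda_l$ are real and not all zero. Then $\mathbb E\xi=0$ and $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(\xi\ge0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge c_0 .\tag{3.3}$$
Taking $\sum_l\lambda_l=0$ shows that any quadratic form of a uniform unit vector is at least its mean with probability at least $c_0$.

Put $\Lambda=\sqrt nD$. A uniform unit vector $v$ then satisfies $\|\Lambda v\|\ge1$ with probability at least $c_0$. Fix such a $v$ and let $w=\Lambda v/\|\Lambda v\|$. Then $\|\Lambda w\|\ge v^T\Lambda w=\|\Lambda v\|\ge1$.

Write a uniform unit vector as $u=cw+\sqrt{1-c^2}\,z$, where $z$ is uniform on the unit sphere of $w^\perp$ and independent of $c$. Condition on $c$, with $|c|\ge r(s)$. By (3.3) and the symmetry $z\mapsto-z$, with probability at least $c_0/2$ we have both
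$$\|\Lambda z\|^2\ge\frac{n-\|\Lambda w\|^2}{n-1}\qquad\text{and}\qquad c\,(\Lambda w)^T\Lambda z\ge0 .$$
On this event,
$$\|\Lambda u\|^2\ge1+\frac{(\|\Lambda w\|^2-1)(nc^2-1)}{n-1}\ge1 .$$
Thus the event that $\|\Lambda u\|\ge1$ and $|u^T\Lambda v|\ge r(s)$ has probability at least $c_0/(2s)$.

Now let $Y(v)=\max\{|u_i^T\Lambda v|:\|\Lambda u_i\|\ge1\}$, with $Y=0$ if there is no such $i$. Let $T$ be its tail function in $v$, given $u_1,\dots,u_s$. We use the inequality $1-(1-x/s)^s\ge x/2$ for $0\le x\le1$. By Fubini's theorem,
$$\mathbb E\,T(r(s))\ge c_0\Big(1-\Big(1-\frac{c_0}{2s}\Big)^s\Big)\ge\frac{c_0^2}4 .$$
Lemma 3.2 gives $T(r(st))\ge T(r(s))/t$. Hence, given the $u_i$, some $v_j$ has $Y(v_j)\ge r(st)$ with probability at least $T(r(s))/2$. Taking expectations completes the proof. ∎

The minimizer in $\mu_{AB}$ depends on $A$ and $B$, so Lemma 3.3 does not apply to it directly. The next lemma removes this dependence. The idea of controlling data-dependent projections by entropy and transport appears in Montanari and Zhou [13], for a fixed number of directions. Here all $n$ singular directions must be handled at once. The essential point is that the weighted cost (3.5) is smaller than the unweighted cost (3.6) by a factor $n$.

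**Lemma 3.4.** *Let $L\ge4$, and let $E$ be any measurable function of $(A,B)$ with $\|E\|_F=1$. On an enlarged probability space there are orthogonal matrices $U,V$ and mutually independent matrices $G,H,D$ with the following properties. The matrices $G\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{p\times n}$ are standard Gaussian, $D$ is diagonal with $\|D\|_F=1$, and*
$$\mathbb E\|E-UDV^T\|_F\le25e^{-L/2},\tag{3.4}$$
$$\mathbb E\big[\|(AU-G)D\|_F^2+\|(B^TV-H)D\|_F^2\big]\le4nL,\tag{3.5}$$
$$\mathbb E\big[\|AU-G\|_F^2+\|B^TV-H\|_F^2\big]\le4n^2L.\tag{3.6}$$

*Proof.* Put $\eta=e^{-L/2}$, and let $E=U_0\Sigma V_0^T$ be a measurable singular value decomposition with nonincreasing singular values. The set of nonnegative, nonincreasing unit vectors contains an $\eta$-net of size at most $(3/\eta)^n$. Let the diagonal of $D$ be a point of this net nearest to the diagonal of $\Sigma$. With fresh standard Gaussian $n\times n$ matrices $N_1,N_2$, set
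$$\tilde U=U_0+\frac{\eta N_1}{\sqrt n},\qquad \tilde V=V_0+\frac{\eta N_2}{\sqrt n}.$$
Let $U$ and $V$ be obtained from $\tilde U$ and $\tilde V$ by the Gram–Schmidt process.

*Step 1: approximation.* Let $\delta=\|\tilde U-U_0\|$. We claim that every column of $U-U_0$ has norm at most $6\delta$. This is trivial if $\delta>1/2$. Otherwise, let $P$ project onto the span of the first $l-1$ columns of $\tilde U$. For $x$ supported on the first $l-1$ coordinates,
$$|(U_0e_l)^T\tilde Ux|\le\delta\|x\|\le2\delta\|\tilde Ux\| .$$
Hence $\|PU_0e_l\|\le2\delta$ and $\|(I-P)\tilde Ue_l-U_0e_l\|\le3\delta$. Normalization at most doubles this distance, which proves the claim.

It follows that $\|(U-U_0)D\|_F\le6\delta$, and $\mathbb E\delta\le2\eta$ by (F1). The same holds for $V$, and the triangle inequality gives (3.4).

*Step 2: entropy.* Let $\xi_1,\dots,\xi_n$ be the columns of the $(m+p)\times n$ matrix $\Xi$ obtained by stacking $AU$ on $B^TV$. Fix a value $d=\operatorname{diag}(d_1,\dots,d_n)$ of $D$ with probability $\pi_d>0$. Let $K_k(d)$ be the relative entropy of the law of $(\xi_1,\dots,\xi_k)$ given $D=d$ with respect to the standard Gaussian law, and put $K_0(d)=0$.

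The vectors $\xi_1,\dots,\xi_k$ are a fixed function of $(A,B,J_k)$, where $J_k$ consists of the first $k$ columns of $\tilde U$ and $\tilde V$. Consider the reference law under which $(A,B)$ is standard Gaussian and $J_k$ is independent of it, with independent $N(0,(1+\eta^2)/n)$ entries. Under this law, $(\xi_1,\dots,\xi_k)$ is standard Gaussian by rotation invariance.

We compare the law of $(A,B,J_k)$ given $D=d$ with the reference law. Conditioning $(A,B)$ on $D=d$ contributes $\ln(1/\pi_d)$ to the relative entropy. Given $(A,B)$, each of the $2k$ columns of $J_k$ is Gaussian with a unit vector as its mean and covariance $\eta^2I/n$, so it contributes $\frac n2\ln(1+\eta^{-2})$. The chain rule and the data processing inequality yield
$$K_k(d)\le\ln(1/\pi_d)+nk\ln(1+\eta^{-2}).\tag{3.7}$$

*Step 3: transport.* Given $D=d$, we couple the columns one at a time, as in the tensorization argument of [20]. Given the earlier columns of both sequences, couple the conditional law of $\xi_l$ given $\xi_1,\dots,\xi_{l-1}$ to a standard Gaussian vector $\zeta_l$ by (F4). The matrix $\Gamma=(\zeta_1,\dots,\zeta_n)$ is standard Gaussian for every $d$, so it is independent of $D$. We realize it on our probability space by drawing it from its conditional law given $(D,\Xi)$. Let $G$ and $H$ be its two blocks.

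The chain rule gives
$$\mathbb E\big[\|\xi_l-\zeta_l\|^2\mid D=d\big]\le2\big(K_l(d)-K_{l-1}(d)\big).$$
Put $d_{n+1}=0$. The weights $d_k^2-d_{k+1}^2$ are nonnegative, their sum is at most one, and $\sum_kk(d_k^2-d_{k+1}^2)=1$. Summation by parts and (3.7) therefore give
$$\mathbb E\big[\|(\Xi-\Gamma)D\|_F^2\mid D=d\big]\le2\sum_{k=1}^n(d_k^2-d_{k+1}^2)K_k(d)\le2\ln(1/\pi_d)+2n\ln(1+\eta^{-2}).$$
Since $\sum_d\pi_d\ln(1/\pi_d)\le n\ln(3/\eta)$ and $L\ge4$, averaging over $d$ proves (3.5). Similarly, $\mathbb E\|\Xi-\Gamma\|_F^2\le2\,\mathbb EK_n(D)\le4n^2L$, which is (3.6). ∎

We can now prove the main result.

**Theorem 3.1.** *Let $A$ and $B$ be independent standard Gaussian matrices, and assume (3.1). Then*
$$\mu_{AB}=\frac{1+o_P(1)}n\left(1-\Big(\frac{n^2}{mp}\Big)^{2/n}\right)\tag{3.8}$$
*and*
$$\gamma_{AB}=(1+o_P(1))\Big(\gamma_A+\gamma_B-\frac{\gamma_A\gamma_B}n\Big).\tag{3.9}$$
*In particular, if $L=o(n)$, then $\gamma_{AB}=(1+o_P(1))(\gamma_A+\gamma_B)=(2+o_P(1))\ln(mp/n^2)$.*

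*Proof.* By Lemma 3.1, (3.8) follows once we show that $n\mu_{AB}\ge(1-o_P(1))\psi(L)$.

Suppose first that $m<nL^4$. Then $\ln(p/n)\ge L-4\ln L$, and the claim follows from $\mu_{AB}\ge\rho_A\mu_B$, (F1), and Lemma 3.1. The case $p<nL^4$ is symmetric.

Now let $m,p\ge nL^4$. Set
$$M=\lceil nL^3\rceil,\qquad s=\lfloor m/M\rfloor,\qquad t=\lfloor p/M\rfloor .$$
Then $s,t\to\infty$ and $\ln(st)=L-O(\ln L)$. Choose $M$ disjoint groups of $s$ row indices and $M$ disjoint groups of $t$ column indices. They determine $M^2$ blocks of index pairs. Apply Lemma 3.4 to a measurable minimizer $E$ in the definition of $\mu_{AB}$, and let $g_i^T$ and $h_j^T$ be the rows of $G$ and $H$.

*Step 1: many blocks of $GDH^T$ have a large entry.* Call a block good if it contains a pair $(i,j)$ with
$$|\hat g_i^TD\hat h_j|\ge r(st)/\sqrt n,\qquad \|g_i\|\ge\sqrt n,\qquad \|h_j\|\ge\sqrt n .\tag{3.10}$$
The lengths of Gaussian vectors are independent of their directions. By Lemma 3.3 and (3.3), each block is good with probability at least $c_1=c_0^4/8$, given $D$. Two blocks that share no group are conditionally independent, so the number of good blocks has conditional variance at most $2M^3$. By Chebyshev's inequality, w.h.p. at least $c_1M^2/2$ blocks are good.

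*Step 2: most blocks of $AEB$ are entrywise close to those of $GDH^T$.* With $\Psi=(AU-G)D$ and $\Phi=(B^TV-H)D$, we have
$$F:=AEB-GDH^T=G\Phi^T+\Psi V^TB+A(E-UDV^T)B .$$
In each block choose an entry of $F$ of largest modulus. Let $Z$ carry the signs of these entries and vanish elsewhere. Then $\|Z\|_F\le M$, and $\langle Z,F\rangle_F$ is the sum of the block maxima of $|F_{i,j}|$.

Let $\tau$ be the largest spectral norm of an $M\times n$ submatrix of $G$ or $B^T$ that takes one row from each group. There are $s^M+t^M\le2e^{ML}$ such submatrices, so (F1) gives
$$\mathbb P\Big(\tau>\sqrt M+\sqrt n+\sqrt{2M(L+1)}\Big)\le2e^{-M}.$$
Each column and each row of $Z$ has at most one nonzero entry in each group. Hence $\|G^TZ\|_F\le\tau M$ and $\|ZB^T\|_F\le\tau M$. Using (3.4), (3.5), and $\sqrt{mp}\,e^{-L/2}=n$, we obtain
$$\begin{aligned}\langle Z,F\rangle_F&\le\tau M(\|\Phi\|_F+\|\Psi\|_F)+M\|A\|\|B\|\|E-UDV^T\|_F\\&=O_P\big(M^{3/2}n^{1/2}L+Mn\big)=O_P\big(M^2L^{-1/2}\big).\end{aligned}$$
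Thus only $o_P(M^2)$ blocks contain an entry with $|F_{i,j}|>1$.

*Step 3: most lengths are almost unchanged.* Since $U$ and $V$ are orthogonal, (3.6) gives
$$\sum_i(\|a_i\|-\|g_i\|)^2+\sum_j(\|b_j\|-\|h_j\|)^2=O_P(n^2L).$$
Only $O_P(nL^2)=o_P(M)$ of these differences exceed $\sqrt{n/L}$ in modulus. The corresponding indices meet only $o_P(M^2)$ blocks.

Consequently, w.h.p. some good block is exceptional in neither Step 2 nor Step 3. For its pair $(i,j)$ from (3.10),
$$\sqrt{\mu_{AB}}\ge\frac{|a_i^TEb_j|}{\|a_i\|\|b_j\|}\ge\frac{r(st)/\sqrt n-1/n}{(1+L^{-1/2})^2}.$$
By (3.2), $n\mu_{AB}\ge(1-o(1))\psi(L)$ on this event. This proves (3.8).

Finally, by (F1), Lemma 3.1, and (3.8), the gains $\gamma_A$, $\gamma_B$, and $\gamma_{AB}$ equal $n\psi(\ln(m/n))$, $n\psi(\ln(p/n))$, and $n\psi(L)$, up to factors $1+o_P(1)$. The identity $\psi(x+y)=\psi(x)+\psi(y)-\psi(x)\psi(y)$ gives (3.9). Relative errors stay small because this expression is at least $\max\{\psi(x),\psi(y)\}$. The last assertion follows from $\psi(y)\sim2y/n$ for $y=o(n)$. ∎

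**Remark 3.1.** The lower bound in Theorem 3.1 holds for all error matrices simultaneously. It therefore applies at every step, although the iterates depend on $A$ and $B$. If $\ln m$ and $\ln p$ both grow faster than $n$, then all three gains are asymptotic to $n$, and the lower bound of Proposition 2.2 is asymptotically attained.

**Remark 3.2.** In place of $\gamma_{AB}$, the analysis in [23, Section 2] uses $1/(1-z_k)$. Here $z_k$ is the total weight $\|a_i\|^2\|b_j\|^2/(\|A\|_F^2\|B\|_F^2)$ of the pairs with zero residual. Almost surely, a nonzero residual has fewer than $n$ zero rows and fewer than $n$ zeros in each other row. Hence
$$z_k=O_P\big((n+\ln m)/m+(n+\ln p)/p\big),$$
and that factor tends to one under (3.1). By Theorem 3.1, the true gain tends to infinity.

## 4. Applications

### 4.1. Synthetic data

We follow the dense Gaussian test in [23]. The matrices $A$, $B$, and $X^*$ are independent and standard Gaussian, and $X^{(0)}=0$. Let IT be the first $k$ for which the relative residual norm
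$$\mathrm{RRN}=\|C-AX^{(k)}B\|_F/\|C\|_F$$
is at most $\varepsilon$.

Part (ii) below is the usual covering bound for sparse approximation; cf. [1]. Greedy encoders are known to attain the Gaussian rate–distortion bound with independent Gaussian codewords [24]. Theorem 3.1 shows that the dependent family $a_ib_j^T$ attains the covering bound as well.

**Theorem 4.1.** *Assume (3.1) and $L=o(n)$. Let $0<\varepsilon\le1/2$ with $\ln(1/\varepsilon)=o(L)$, and put*
$$k_*=\frac{n^2\ln(1/\varepsilon)}{\ln(mp/n^2)} .$$

*(i) For fixed $\theta\in(0,1]$ and any selection probabilities, the ME-RGRK method has $\mathrm{IT}\le(1+o_P(1))k_*/\theta$.*

*(ii) For fixed $\delta\in(0,1)$, w.h.p. no linear combination of at most $(1-\delta)k_*$ of the matrices $a_ib_j^T$ has $\mathrm{RRN}\le\varepsilon$.*

*Consequently, ME-RGRK with $\theta=1$ has $\mathrm{IT}=(1+o_P(1))k_*$. The PmRGRK and NmRGRK methods have $\mathrm{IT}\ge(1-o_P(1))k_*$ for all step-sizes and momentum parameters, even adaptive ones.*

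*Proof.* Put $N=n^2$ and $\ell=\ln(1/\varepsilon)\ge\ln2$. Let $\kappa=1+o_P(1)$ be the product of the condition numbers of $A$ and $B$. The RRN and the relative error in the Frobenius norm agree within a factor $\kappa$.

(i) Proposition 2.1 gives $\mathrm{IT}\le\lceil2\ln(\kappa/\varepsilon)/(\theta\mu_{AB})\rceil$. By Theorem 3.1, $\mu_{AB}=(2+o_P(1))L/N$.

(ii) Let $k=\lfloor(1-\delta)k_*\rfloor$, so that $1\le k=o(N)$ eventually. Put $\varepsilon_1=\varepsilon^{1-\delta/4}$. Then $\kappa\varepsilon\le\varepsilon_1$ w.h.p.

Let $P$ project onto a fixed $k$-dimensional subspace of $\mathbb R^N$. The points of the unit ball with $\|(I-P)x\|\le\varepsilon_1\|x\|$ lie in the ellipsoid
$$\frac kN\|Px\|^2+\frac{N-k}{N\varepsilon_1^2}\|(I-P)x\|^2\le1 .$$
Its volume relative to the unit ball is at most $(eN/k)^{k/2}\varepsilon_1^{N-k}$. This bounds the probability that $X^*$ is within relative distance $\varepsilon_1$ of the subspace.

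Condition on $A$ and $B$. There are $\binom{mp}k\le e^{kL}(eN/k)^k$ choices of $k$ pairs. The probability that some choice approximates $X^*$ within relative error $\varepsilon_1$ is therefore at most
$$\exp\Big(kL+\frac{3k}2\ln\frac{eN}k-(N-k)\Big(1-\frac\delta4\Big)\ell\Big).$$
Here $kL\le(1-\delta)N\ell$ and $k\ln(eN/k)\le(N\ell/L)\ln(eL/\ell)=o(N\ell)$. The exponent is at most $-(3\delta/4-o(1))N\ell$, which proves (ii).

For all three methods, the $k$th iterate lies in the span of the $k$ selected matrices $a_ib_j^T$. This gives the last two assertions. ∎

**Remark 4.1.** The count $k_*$ decreases with $m$, in line with the trend reported in [23]. Those experiments also show momentum saving up to about half of the steps. They use $p/n=2$, $L<4$, and $\varepsilon=10^{-5}$, which is outside the regime of Theorem 4.1. Within that regime, momentum can reduce the number of steps by a factor of at most $1/\theta+o_P(1)$.

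### 4.2. Tensor product surface fitting

In surface fitting, $A$ and $B^T$ are B-spline collocation matrices at increasing parameter values. Such matrices are totally nonnegative, that is, all their minors are nonnegative [5]. The equioscillating vector in the next proof is a discrete form of Demko's Chebyshev spline [8]. We write $\hat A$ for the matrix with rows $\hat a_i^T$.

**Theorem 4.2.** *If $A$ is totally nonnegative, then $\gamma_{AB}=\gamma_A\gamma_B$ for every $B$. Moreover,*
$$\mu_A^{-1}=\sum_{l=1}^n\chi_l^2,\qquad\text{where}\quad\chi_l=\max\{x_l:\|\hat Ax\|_\infty\le1\}.$$

*Proof.* Matrices with all minors positive are dense among the totally nonnegative ones, by Whitney's theorem [16]. All quantities in the statement are continuous at matrices of rank $n$ with nonzero rows. We may therefore assume that all minors of $\hat A$ are positive.

By linear programming duality, $\chi_n=\min\{\|w\|_1:\hat A^Tw=e_n\}$, and some minimizer $w$ is supported in a set $I$ of $n$ rows. By the cofactor formula, the entries of $\hat A_I^{-1}$ are nonzero and have a checkerboard sign pattern. The restriction of $w$ to $I$ is the last row of $\hat A_I^{-1}$, so it alternates strictly in sign.

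Let $x^*$ attain $\chi_n$. By complementary slackness, the entries of $\hat A_Ix^*$ alternate between $1$ and $-1$. Hence
$$|x_l^*|=\sum_i\big|(\hat A_I^{-1})_{l,i}\big|\qquad\text{for every }l .$$
Every $x$ with $\|\hat Ax\|_\infty\le1$ thus has $|x_l|\le|x_l^*|$. It follows that $\chi_l=|x_l^*|$ and $\mu_A^{-1}=\|x^*\|^2$.

Now suppose that $|\hat a_i^TE\hat b_j|\le1$ for all $i,j$. Each row of $\hat AE$ has norm at most $\mu_B^{-1/2}$. Since $E=\hat A_I^{-1}(\hat A_IE)$, the $l$th row of $E$ has norm at most $|x_l^*|\mu_B^{-1/2}$. Therefore $\|E\|_F^2\le(\mu_A\mu_B)^{-1}$, which means that $\mu_{AB}\ge\mu_A\mu_B$. Proposition 2.2 gives the reverse inequality. ∎

**Remark 4.2.** The constant $\mu_{AB}$ of a surface fitting problem can thus be computed from $2n$ linear programs in $n$ variables. Both gains can be arbitrarily large when $n\ge2$. Repeating one row of $A$ many times preserves total nonnegativity and $\mu_A$, while $\rho_A$ tends to zero.

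## 5. Conclusions

We have studied how the gains of greedy selection for $A$ and $B$ combine in the matrix equation $AXB=C$. They multiply for spline collocation matrices, and they add, up to saturation at $n$, for tall Gaussian matrices. For subexponential Gaussian problems, the sharp constant determines the iteration count of the fully greedy method and shows that it is asymptotically optimal among methods that use one pair per step.

Two questions are left open.

(1) For $\theta<1$, Theorem 4.1 locates the iteration count only between $k_*$ and $k_*/\theta$. For the momentum methods it gives only a lower bound. The exact counts should depend on the selection probabilities and on $(\alpha,\beta)$.

(2) Lemma 3.4 relies on the singular value decomposition. We do not know whether the gains still add for tensor equations with three or more Gaussian factors.
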